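# Boundedness, Rank, and Forgetting in the Extended Kalman Filter for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Kalman filter treats a least squares problem in $n$ variables by cycling through $m$ data blocks, with a forgetting factor $\lambda_k$ in cycle $k$. Bertsekas proved its convergence when the squared norms of the blocks have Lipschitz gradients, every block has a Jacobian of rank $n$, $1-\lambda_k=O(1/k)$, and the iterates are bounded. We keep the Lipschitz condition and determine how far the other three hypotheses can be relaxed.

If $\sum_k(1-\lambda_k)<\infty$, as for the classical filter, the cost converges from every starting point with no further assumption. If the level sets are also bounded, then so are the iterates, and the gradient tends to zero along a set of cycles of density one. It does so along all cycles if, in addition, the Jacobian of the whole data set has rank $n$ at the stationary points, but need not otherwise. For every sequence with $\sum_k(1-\lambda_k)=\infty$, the cost diverges on some problem.

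For bounded iterates and $m\ge2$, we characterize the factors that guarantee convergence, both when each block has rank $n$ and when only the whole data set does. If $1-\lambda_k^m=c/k$ for large $k$, the latter rank condition suffices exactly when $c\le1$.

**Key words.** least squares, Kalman filter, incremental Gauss–Newton method, forgetting factor

**AMS subject classifications.** 90C30, 65K10, 93E11

## 1. Introduction

Our subject is the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x),\qquad f_i(x)=\tfrac12\|g_i(x)\|^2,\qquad x\in\Re^n. \tag{1}$$

The *data blocks* $g_i:\Re^n\to\Re^{r_i}$ are continuously differentiable, and together they form the *data set* $g=(g_1,\dots,g_m)$. The gradient matrices $\nabla g_i$ and $\nabla g$ have $n$ rows. A prime means transposition, norms are Euclidean or spectral, and $\succeq$ is the semidefinite order.

The extended Kalman filter (EKF) processes one block per step. Cycle $k\ge1$ consists of the steps $t=(k-1)m+i$, $1\le i\le m$. For such a step put $i(t)=i$, $\mu_t=\lambda_k\in(0,1]$, and $J_t=\nabla g_i(\psi_{t-1})$. Starting from a vector $\psi_0$ and a positive definite matrix $H_0$, the method is

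$$H_t=\mu_tH_{t-1}+J_tJ_t',\qquad \psi_t=\psi_{t-1}-H_t^{-1}J_t\,g_{i(t)}(\psi_{t-1}). \tag{2}$$

We write $x^k=\psi_{km}$ and $H^k=H_{km}$. We call a run *successful* if $\{f(x^k)\}$ has a finite limit and every limit point of $\{x^k\}$ is stationary.

Bertsekas [Ber96, Prop. 2] proved that a run is successful under four hypotheses. The first two are

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|\qquad\forall\,x,y,i, \tag{3}$$

$$1-\lambda_k^m\le c/k\qquad\forall\,k. \tag{4}$$

The third is that every $\nabla g_i(x)$ has full rank. His proof uses this in the sense of rank $n$, which excludes scalar measurements when $n>1$. The fourth is that $\{\psi_t\}$ is bounded. He singled out this last hypothesis as a weakness, and explained that it is hard to remove because there is no stepsize with which to restrain the early iterates.

The later analyses known to us keep such hypotheses, are local, or change the method. Moriyama, Yamashita, and Fukushima [MYF03] add a stepsize rule and assume bounded iterates. Gürbüzbalaban, Ozdaglar, and Parrilo [GOP15] obtain a linear rate for that variant under a gradient growth condition. The incremental Gauss–Newton method of [ZLLL24] stores a linearization of every block, and is analyzed near a nondegenerate zero of $g$. In a stochastic setting, [CGP20] modifies the matrix recursion to control its smallest eigenvalue.

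More is known for the incremental gradient method. Li, Milzarek, and Qiu [LMQ23] prove convergence under (3), without bounded iterates, for small stepsizes with divergent sum and summable cubes. Pauwels [Pau21] treats adaptive scalar stepsizes. These results do not cover (2), where the scaling matrix depends on the run, need not tend to zero, and can be arbitrarily ill conditioned.

We show that the behavior of the unmodified method is governed by three series. Define

$$\Lambda_k=\prod_{j=1}^k\lambda_j^m,\qquad s_0=1,\quad s_k=\lambda_k^ms_{k-1}+1,\qquad \gamma_k=1/s_k. \tag{5}$$

Thus $\Lambda_k$ is the weight that $H_0$ retains after $k$ cycles, and $s_k$ is the effective number of cycles remembered. The three conditions are

$$\text{(A)}\ \ \sum_k(1-\lambda_k)<\infty,\qquad \text{(B)}\ \ \sum_k\Lambda_k=\infty,\qquad \text{(C)}\ \ \sum_k\gamma_k^3<\infty .$$

Assume (3) and $m\ge2$. Condition (A) is necessary and sufficient for the cost to converge on all problems, with no hypothesis on rank or boundedness. If Bertsekas's rank and boundedness hypotheses are kept, (C) is the exact replacement for (4). Condition (B) is exactly what must be added if only $\nabla g$ has rank $n$. Necessity is meant in the worst case over problems and initial conditions.

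Section 2 collects properties of the recursion. Section 3 states the main result and proves sufficiency. Section 4 completes the proof of necessity, and shows that without any rank condition a bounded run can have a nonstationary limit point even when $\lambda_k\equiv1$.

## 2. The EKF

Condition (3) is assumed throughout. From now on $c$ and $C$ denote positive constants that may change between occurrences. We use the notation

$$P_t=H_t^{-1},\quad P^k=P_{km},\quad K_t=P_tJ_t,\quad u_t=\nabla f_{i(t)}(\psi_{t-1}),\quad \pi_t=\mu_1\cdots\mu_t,\quad\alpha_k=1-\lambda_k^m,$$

with $\pi_0=\Lambda_0=1$. A step of the method is then

$$\psi_t-\psi_{t-1}=-P_tu_t=-K_t\,g_{i(t)}(\psi_{t-1}).$$

Let $\kappa_k$ be the largest value of $\|K_t\|$ in cycle $k$, and let $G^k$ be the sum of the matrices $J_tJ_t'$ over that cycle.

The initialization in [Ber96] has $H_0=0$ and $H_1$ positive definite. It is covered by restarting from $(x^1,H^1)$, which changes $s_k$ and $\Lambda_k$ only by bounded factors.

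We begin with the forgetting factors. From (5), $s_k=\Lambda_k\sum_{j=0}^k1/\Lambda_j$ and

$$\gamma_k=(1-\gamma_k)\gamma_{k-1}+\alpha_k\gamma_k,\qquad \tfrac12\gamma_{k-1}\le\gamma_k\le\gamma_{k-1}+\alpha_k,\qquad \gamma_k\ge\frac1{k+1}. \tag{6}$$

**LEMMA 1.**

(a) *Condition* (A) *holds if and only if $\Lambda_\infty=\lim\Lambda_k>0$. It implies* (B), (C), *and $\gamma_k=O(1/k)$.*

(b) *If $\sum\alpha_k^3<\infty$, then* (C) *holds. If $\{\lambda_k\}$ is nondecreasing, then $\gamma_k\ge\alpha_k$, so the converse holds too.*

(c) *If $\alpha_k\to0$, then $\gamma_k\to0$. If $\alpha_k=O(k^{-a})$ with $0<a\le1$, then $\gamma_k=O(k^{-a})$.*

*Proof.* Part (a) follows from the usual criterion for infinite products and from $s_k\ge(k+1)\Lambda_\infty$.

For (b), eq. (6) gives

$$\tfrac12(\gamma_k^2-\gamma_{k-1}^2)\le\gamma_k(\gamma_k-\gamma_{k-1})=\gamma_k^2(\alpha_k-\gamma_{k-1})\le2\alpha_k\gamma_k^2-\gamma_k^3 .$$

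By Hölder's inequality, each partial sum $S=\sum_{k=1}^N\gamma_k^3$ satisfies $S\le\frac12+2S^{2/3}(\sum\alpha_k^3)^{1/3}$, so these sums are bounded. If $\alpha_k$ is nonincreasing, induction gives $\alpha_ks_k\le1$.

For (c), use $s_k\ge N(1-N\max_{k-N<j\le k}\alpha_j)$ for $N\le k$. Take $N$ arbitrary but fixed for the first claim, and $N=\lfloor\epsilon k^a\rfloor$ with small $\epsilon$ for the second. □

The next lemma takes the place of a stepsize. Although $P_t$ need not become small, the gains $K_t$ are square summable with weights $\pi_t$, whatever the data. Telescoping estimates of this kind are classical for linear recursive least squares (see, e.g., [LaW82]).

**LEMMA 2.** *We have $\sum_t\pi_t\|K_t\|^2\le\operatorname{tr}P_0$. Under* (A), *with $T=\operatorname{tr}P_0/\Lambda_\infty$,*

$$\sup_t\|P_t\|\le T,\qquad\sum_t\|K_t\|^2\le T,\qquad\sum_t\|P_t-P_{t-1}\|\le2T .$$

*Proof.* Let $A=\mu_tH_{t-1}$ and $D=J_tJ_t'$. Then $H_t(A^{-1}-P_t)H_t=D+DA^{-1}D\succeq D$. Hence the matrices $Q_t=\pi_tP_t$ satisfy

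$$Q_{t-1}-Q_t\succeq\pi_tK_tK_t'.$$

Taking traces and summing gives the first claim. It also gives $\|Q_t\|\le\operatorname{tr}P_0$ and $\sum\|Q_{t-1}-Q_t\|\le\operatorname{tr}P_0$. The rest follows from $\pi_t\downarrow\Lambda_\infty$ and

$$P_t-P_{t-1}=\frac{Q_t-Q_{t-1}}{\pi_t}+\Big(\frac1{\pi_t}-\frac1{\pi_{t-1}}\Big)Q_{t-1}.\qquad\square$$

We also need some standard consequences of (3), used in a similar way in [LMQ23]. First,

$$f(x+d)\le f(x)+\nabla f(x)'d+\tfrac{mL}2\|d\|^2. \tag{7}$$

The corresponding inequality for $f_i\ge0$, with $d=-\nabla f_i(x)/L$, gives

$$\|\nabla f_i(x)\|\le\sqrt L\,\|g_i(x)\|. \tag{8}$$

Therefore $\sqrt{2f+\epsilon}$ has gradient of norm at most $\sqrt{mL}$ for every $\epsilon>0$. Letting $\epsilon\to0$, we see that the function $\|g(x)\|$ is Lipschitz with constant $\sqrt{mL}$.

If $g_i$ is scalar, (8) also shows that $\|\nabla g_i\|\le\sqrt L$. Indeed, this holds on the closure of $\{g_i\ne0\}$, and $\nabla g_i$ vanishes elsewhere.

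**LEMMA 3.** *Suppose that $\kappa_k\le\bar\kappa$, and let $u^k$ be the sum of the $u_t$ over cycle $k$. For $t$ in that cycle, and with $C$ depending only on $m$, $L$, and $\bar\kappa$,*

$$\|g(\psi_t)\|+\|u_t\|\le C\|g(x^{k-1})\|,$$

$$\|\psi_t-x^{k-1}\|+\|u^k-\nabla f(x^{k-1})\|\le C\kappa_k\|g(x^{k-1})\| .$$

*Proof.* Step $t$ has length at most $\kappa_k\|g(\psi_{t-1})\|$, so it multiplies $\|g\|$ by at most $1+\sqrt{mL}\,\bar\kappa$. There are $m$ steps in the cycle, which gives the bounds on $g(\psi_t)$ and $\psi_t-x^{k-1}$. The other two follow from (8) and (3). □

## 3. Convergence of the EKF

If the iterates change little within a cycle, then $G^k$ is close to $\nabla g(x^k)\nabla g(x^k)'$. One then expects $H^k$ to be of order $s_k$, and the EKF to act as a Gauss–Newton method with stepsize $\gamma_k$. This suggests that rank $n$ of $\nabla g$ is enough. The reasoning is circular, however, since it is the growth of $H^k$ that makes the steps short. The following example shows that the conclusion can be false.

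*Example 1.* Let $m\ge2$ and suppose that (B) fails, so that $S=\sum_t\pi_t<\infty$. Define the periodic sequence

$$a_1=\dots=a_{m-1}=-1,\qquad a_m=m-1,\qquad a_{t+m}=a_t, \tag{9}$$

and let $g_i(x)=\sqrt{1+(x-a_i)^2}$ for $x\in\Re$. Then (3) holds, $\nabla g$ never vanishes, and $f(x)=mx^2/2+\text{const}$.

Take $H_0=\delta$. Since $u_t=\psi_{t-1}-a_t$, recursion (2) is equivalent to

$$u_t=H_t\,(a_t-a_{t+1}+u_t-u_{t+1}),\qquad H_t=\pi_t\Big(\delta+\sum_{j=1}^t\frac{u_j^2}{\pi_j(1+u_j^2)}\Big). \tag{10}$$

Let $D=2(m+2)$, and let $\delta>0$ satisfy $D\delta\le1$ and $D^2\delta S\le1$. The sequences with $|u_t|\le D\delta\pi_t$ for all $t$ form a convex set that is compact in the product topology. On this set $H_t\le2\delta\pi_t$, so the right side of the first equation in (10) maps the set continuously into itself.

The Schauder–Tychonoff theorem provides a fixed point, which is a run with $u_t\to0$. This run is bounded and $x^k\to-1$, although the only stationary point is $0$. Each block is linearized ever closer to the one point where it carries no information.

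We now state the main result.

**PROPOSITION 1.** *Fix $m\ge2$ and a sequence $\{\lambda_k\}\subset(0,1]$. Consider all problems* (1) *with $m$ blocks, of any dimensions, that satisfy* (3), *together with all $x^0$ and all positive definite $H_0$.*

(a) *The sequence $\{f(x^k)\}$ has a finite limit in every run if and only if* (A) *holds.*

(b) *Among problems where $f$ has bounded level sets and $\nabla g$ has rank $n$ at the stationary points, every run is bounded and successful if and only if* (A) *holds. Condition* (A) *remains necessary if each $\nabla g_i$ is required to have rank $n$ everywhere.*

(c) *Among problems where $\nabla g$ has rank $n$ everywhere, every bounded run is successful if and only if* (B) *and* (C) *hold.*

(d) *Among problems where each $\nabla g_i$ has rank $n$ everywhere, every bounded run is successful if and only if* (C) *holds.*

By Lemma 1, part (d) contains the theorem of [Ber96]. The sufficiency assertions follow from the next two propositions, which say more and hold for all $m\ge1$.

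**PROPOSITION 2.** *Assume* (3) *and* (A).

(a) *The sequence $\{f(\psi_t)\}$ converges, and*

$$\sup_tf(\psi_t)+\sum_t\|\psi_t-\psi_{t-1}\|^2+\sum_k\nabla f(x^{k-1})'P^k\nabla f(x^{k-1})\le Cf(x^0),$$

*where $C$ depends only on $m$, $L$, and $\operatorname{tr}P_0/\Lambda_\infty$.*

(b) *Suppose that $\nabla g$ is bounded on each level set $\{f\le v\}$, as is the case if these sets are bounded or the blocks are scalar. Then $\sum_k\|\nabla f(x^{k-1})\|^2/k<\infty$, and $\nabla f(x^k)\to0$ along a set of indices of natural density one.*

(c) *If the level sets are bounded and $\nabla g$ has rank $n$ at every stationary limit point of $\{x^k\}$, then $\nabla f(x^k)\to0$.*

**PROPOSITION 3.** *Assume* (3), (C), *and one of the following.*

(i) *There are a set $X$ containing all $\psi_t$ (for instance $X=\Re^n$), an index $j$, and $b>0$ such that, on $X$, $\nabla g$ is bounded and $\nabla g_j\nabla g_j'\succeq bI$.*

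(ii) *Condition* (B) *holds, $\{\psi_t\}$ is bounded, and $\nabla g$ has rank $n$ at every limit point of $\{x^k\}$.*

*Then $\{f(x^k)\}$ converges, $\nabla f(x^k)\to0$, and $\sum_k\gamma_k\|\nabla f(x^{k-1})\|^2<\infty$.*

Three lemmas precede the proofs. The first breaks the circle described at the start of this section.

**LEMMA 4.** *If $\gamma_k\to0$ and* (i) *or* (ii) *holds, then*

$$\sup_t\|J_t\|<\infty\qquad\text{and}\qquad H^k\succeq cs_kI\ \text{ for all large }k. \tag{11}$$

*Proof.* Only the second assertion needs proof. Given $b>0$, call cycle $k$ *good* if $G^k\succeq bI$. Let $\iota_k$ be $1$ for good cycles and $0$ otherwise, with $\iota_0=0$. Define $q_0=0$ and $q_k=\lambda_k^mq_{k-1}+\iota_k$. Since $H^k\succeq\lambda_k^m(H^{k-1}+G^k)$, induction gives

$$H^k\succeq b(q_k-1)I. \tag{12}$$

Under (i) every cycle is good, so $q_k=s_k-\Lambda_k\ge s_k-1$, and (11) follows.

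Assume (ii). There are $b,\epsilon>0$ such that every sufficiently late cycle with $\kappa_k\le\epsilon$ is good. Otherwise, along some subsequence both $\kappa_k$ and the least eigenvalue of $G^k$ would tend to zero, while $x^{k-1}$ would tend to a point $\bar x$. By Lemma 3, $G^k$ would then tend to the positive definite matrix $\nabla g(\bar x)\nabla g(\bar x)'$, a contradiction.

Lemma 2 gives $\sum\Lambda_k\kappa_k^2<\infty$, so $\sum(1-\iota_k)\Lambda_k<\infty$. Together with (B), this yields

$$\sum_{k=0}^N(2\iota_k-1)\Lambda_k\to\infty. \tag{13}$$

Put

$$S_k=\frac{2q_k-s_k}{\Lambda_k}=\sum_{j=0}^k\frac{2\iota_j-1}{\Lambda_j}.$$

By summation by parts, the sum in (13) equals $\sum_{k<N}S_k(\Lambda_k^2-\Lambda_{k+1}^2)+S_N\Lambda_N^2$, which is a convex combination of $S_0,\dots,S_N$. Thus $\{S_k\}$ is unbounded above, and $q_k\ge s_k/2$ infinitely often.

Now let $k$ be large, with $s_{k-1}\ge4$ and $q_{k-1}\ge s_{k-1}/2$. By (12), throughout cycle $k$,

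$$H_t\succeq\lambda_k^mH^{k-1}\succeq\tfrac b4\lambda_k^ms_{k-1}I=\tfrac b4(s_k-1)I .$$

As $s_k\to\infty$, this forces $\kappa_k\le\epsilon$. So the cycle is good, and $q_k\ge s_k/2$. The last inequality therefore holds for all large $k$, and (12) gives (11). □

Condition (C) does not require $\lambda_k\to1$, so the blocks of a cycle may receive very unequal weights. We spread the resulting error over later cycles by means of an auxiliary sequence, in the spirit of error-feedback analysis [StK20].

**LEMMA 5.** *Assume $\gamma_k\to0$ and* (11). *For each sufficiently large $l$ there are vectors $z^k$, $k\ge l$, with $z^l=x^l$ and the following property. With*

$$p_k=\|\nabla f(z^{k-1})\|,\qquad R_k=\max_{l\le j\le k}\|g(x^j)\|,$$

*we have for $k>l$*

$$\|z^k-x^k\|\le C\gamma_kR_k,\qquad\|z^k-z^{k-1}\|\le C\gamma_k(p_k+\gamma_kR_k), \tag{14}$$

$$f(z^k)\le f(z^{k-1})-c\gamma_kp_k^2+C\gamma_k^3R_k^2. \tag{15}$$

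*The constants do not depend on $l$.*

*Proof.* Boundedness of $J_t$ gives $H^k\preceq Cs_kI$. For $t$ in a late cycle $k$ we have $H_t\succeq\lambda_k^mH^{k-1}\succeq c(s_k-1)I$. Hence $\|P_t\|$ and $\kappa_k$ are at most $C\gamma_k$.

Also $H^k=\lambda_k^{km-t}H_t+O(1)$. Multiplying by $P^k$ on the left and $P_t$ on the right gives $P_t=\lambda_k^{km-t}P^k+O(\gamma_k^2)$, and therefore

$$\|P_t-P^k\|\le C\gamma_k(\alpha_k+\gamma_k).$$

We can write $x^k-x^{k-1}=-P^k\nabla f(x^{k-1})+e^k$, where, with the sum taken over cycle $k$,

$$e^k=P^k\big(\nabla f(x^{k-1})-u^k\big)+\sum_t(P^k-P_t)u_t .$$

By (6),

$$\gamma_k(\alpha_k+\gamma_k)\le2\gamma_k(\alpha_k+\gamma_{k-1})=2\big[\gamma_k-(1-2\gamma_k)\gamma_{k-1}\big].$$

Lemma 3 thus gives, for some $C_1$,

$$\|e^k\|\le C_1\big[\gamma_k-(1-2\gamma_k)\gamma_{k-1}\big]\,\|g(x^{k-1})\| .$$

Take $l$ so large that for $k>l$ these estimates hold, $\gamma_k\le1/2$, and $mL\|P^k\|\le1$. Define

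$$v^l=0,\qquad v^k=(1-2\gamma_k)v^{k-1}+e^k,\qquad z^k=x^k-v^k .$$

Induction gives $\|v^k\|\le C_1\gamma_kR_k$. Moreover,

$$z^k-z^{k-1}=-P^k\big(\nabla f(z^{k-1})+r^k\big),\qquad r^k=\nabla f(x^{k-1})-\nabla f(z^{k-1})-2\gamma_kH^kv^{k-1},$$

and $\|r^k\|\le C\|v^{k-1}\|\le C\gamma_kR_k$. This proves (14).

From (7) and $mL\|P^k\|\le1$,

$$f(z^k)\le f(z^{k-1})-\tfrac12\nabla f(z^{k-1})'P^k\nabla f(z^{k-1})+\tfrac12(r^k)'P^kr^k .$$

Since $c\gamma_kI\preceq P^k\preceq C\gamma_kI$, we obtain (15). □

**LEMMA 6.** *Conditions* (C) *and* (11) *imply the conclusions of Proposition* 3.

*Proof.* Summing (15) gives, for $l\le j\le k$,

$$\|g(z^j)\|^2\le\|g(x^l)\|^2+CR_k^2\sum_{i>l}\gamma_i^3.$$

By (14) and the Lipschitz continuity of $\|g\|$,

$$R_k\le\|g(x^l)\|+C\Big[\Big(\sum_{i>l}\gamma_i^3\Big)^{1/2}+\sup_{i>l}\gamma_i\Big]R_k .$$

Fix $l$ so that the coefficient of $R_k$ on the right is at most $1/2$. Then $\{R_k\}$ is bounded.

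It now follows from (15) and $f\ge0$ that $\{f(z^k)\}$ converges and $\sum\gamma_kp_k^2<\infty$. By (8), $\{p_k\}$ is bounded, so (14) gives $|p_{k+1}-p_k|\le C\gamma_k$. Consequently

$$|p_{k+1}^3-p_k^3|\le C(\gamma_kp_k^2+\gamma_k^3),$$

which is summable. Thus $p_k$ converges, and its limit is zero because $\sum\gamma_k=\infty$. The bound $\|z^k-x^k\|\le C\gamma_k$ transfers the three conclusions to $\{x^k\}$. □

*Proof of Proposition 3.* Combine Lemmas 4 and 6. □

*Proof of Proposition 2.* (a) We charge the change of scaling within a cycle to the total variation of $P_t$, as is done for adaptive gradient methods in [CLSH19] and [Pau21].

Let $\nu_k$ be the sum of $\|P_t-P_{t-1}\|$ over cycle $k$. By Lemma 2, $\sum(\kappa_k^2+\nu_k)\le3T$, and Lemma 3 applies to every cycle with $\bar\kappa=\sqrt T$. The displacement of cycle $k$ is

$$d=x^k-x^{k-1}=-P^ku^k+\sum_t(P^k-P_t)u_t .$$

Using (7) and Lemma 3,

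$$\begin{aligned}f(x^k)&\le f(x^{k-1})+(u^k)'d+C\kappa_k^2f(x^{k-1})\\&\le f(x^{k-1})-(u^k)'P^ku^k+C(\kappa_k^2+\nu_k)f(x^{k-1}).\end{aligned}$$

For $P\succeq0$ we have $u'Pu\ge\frac12w'Pw-(w-u)'P(w-u)$. Taking $w=\nabla f(x^{k-1})$ and using $\|P^k\|\le T$, we get

$$f(x^k)\le\big(1+C(\kappa_k^2+\nu_k)\big)f(x^{k-1})-\tfrac12\nabla f(x^{k-1})'P^k\nabla f(x^{k-1}). \tag{16}$$

Hence $f(x^k)\le e^{3CT}f(x^0)$. The error terms in (16) are then summable, so $\{f(x^k)\}$ converges, and summing (16) bounds the series of quadratic forms. Lemma 3 and $\sum\kappa_k^2\le T$ give the other two bounds, as well as the convergence of $\{f(\psi_t)\}$.

(b) By (a), $\{J_t\}$ is bounded, so $P^k\succeq(c/k)I$ and the stated series converges. By Kronecker's lemma, the Cesàro means of $\|\nabla f(x^k)\|^2$ tend to zero. A nonnegative sequence with this property tends to zero along a set of density one.

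(c) The iterates are bounded by (a). Let $\mathcal K$ be a set of density one along which $\nabla f(x^{k-1})\to0$. Since the steps tend to zero, every limit point of $\{G^k\}_{k\in\mathcal K}$ equals $\nabla g(\bar x)\nabla g(\bar x)'$ for some stationary limit point $\bar x$. Thus $G^k\succeq bI$ for some $b>0$ and all large $k\in\mathcal K$.

It follows that $H^k\succeq\Lambda_\infty\sum_{j\le k}G^j\succeq ckI$ for large $k$. As $s_k\le k+1$, condition (11) holds. Lemmas 1(a) and 6 complete the proof. □

Case (i) of Proposition 3 can often be checked without knowing the run. It holds with $X=\Re^n$ when scalar measurements satisfying (3) are accompanied by one regularization block $\sqrt b\,x$.

The larger range of factors also improves the rate guarantee. Under (4), the series in Proposition 3 gives $\min_{j<k}\|\nabla f(x^j)\|^2=O(1/\log k)$. In case (i) we may take $\alpha_k=(k+1)^{-a}$ with $1/3<a<1$, and the bound becomes $O(k^{a-1})$.

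For smoother costs, Lemma 5 can be combined with two established arguments: the use of Sard's theorem as in [Ben99], and of the Łojasiewicz inequality as in [AMA05] and [LMQ23].

**PROPOSITION 4.** *Assume* (3), *let $\{\psi_t\}$ be bounded, and let* (i) *or* (ii) *of Proposition* 3 *hold. Condition* (C) *is not assumed.*

(a) *If $f$ is $n$ times continuously differentiable and $\gamma_k\to0$, then the run is successful.*

(b) *If $f$ is real analytic and $\gamma_k=O(k^{-a})$ with $a>1/2$, then $\{x^k\}$ converges to a single stationary point. This condition on $\gamma_k$ holds under* (4) *or* (A).

*Proof.* By Lemmas 4 and 5, relations (14) and (15) hold with $R_k$ bounded.

(a) For each $\epsilon>0$ and all large $k$, eq. (15) shows that

$$p_k\ge\epsilon\quad\Longrightarrow\quad f(z^k)\le f(z^{k-1})-c\epsilon^2\gamma_k. \tag{17}$$

Suppose that $\liminf f(z^k)<v<\limsup f(z^k)$. Then $f(z^{k-1})\le v<f(z^k)$ infinitely often. Along these indices $f(z^{k-1})\to v$, and $p_k\to0$ by (17). So every such $v$ is a critical value. The critical values of a $C^n$ function on $\Re^n$ have measure zero [Sar42], and hence $\{f(z^k)\}$ converges.

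Next, $|p_{k+1}-p_k|\le C\gamma_k$ and $\sum\gamma_k=\infty$. Thus any late index with $p_k\ge2\epsilon$ begins a stretch of indices on which $p_j\ge\epsilon$ and $\sum\gamma_j\ge\epsilon/C$. By (17), the cost falls by a fixed amount over this stretch. This can happen only finitely often, so $p_k\to0$. By (14), the run is successful.

(b) Proposition 3 applies. Let $f^*=\lim f(z^k)$ and $V_k=f(z^k)-f^*+C\sum_{j>k}\gamma_j^3$, where $C$ is chosen so that $V_{k-1}-V_k\ge c\gamma_kp_k^2$. Then $V_k\downarrow0$.

Near any point $\bar x$, an analytic function satisfies $|f-f(\bar x)|^\theta\le C\|\nabla f\|$ for some $\theta\in(0,1)$ [Łoj65]. By compactness of the set of limit points, $|f(z^{k-1})-f^*|^\theta\le Cp_k$ for one such $\theta$ and all large $k$. Increase $\theta<1$, if necessary, so that $a+\theta(3a-1)>1$. With $\tau_k=k^{-\theta(3a-1)}$, we then have

$$V_{k-1}^\theta\le C(p_k+\tau_k),\qquad\sum\gamma_k\tau_k<\infty.$$

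Whenever $p_k\ge\tau_k$, concavity gives

$$V_{k-1}^{1-\theta}-V_k^{1-\theta}\ge(1-\theta)V_{k-1}^{-\theta}(V_{k-1}-V_k)\ge c\gamma_kp_k .$$

Therefore $\sum\gamma_kp_k<\infty$. Since also $\sum\gamma_k^2<\infty$, eq. (14) shows that $\{z^k\}$ and $\{x^k\}$ converge. □

## 4. Failure of convergence

In the remaining examples we prescribe a trajectory and then build data blocks that produce it. Throughout, $\chi$ is a smooth function with values in $[0,1]$, equal to $1$ near the origin and supported in the open unit ball of the relevant space.

The first construction is a nonlinear form of the covariance windup familiar from adaptive control. The filter waits until it has forgotten its past, and then takes a step long enough to double the residual.

*Example 2 (divergence when* (A) *fails).* We construct smooth blocks on $\Re$ that satisfy (3) and have rank one everywhere, such that $f$ has bounded level sets and $f(x^k)\to\infty$.

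Since $\pi_t\to0$, there are $0=t_0<t_1<\cdots$ with $\pi_{t_j}\le\pi_{t_{j-1}}/3$. For $t_{j-1}<t\le t_j$ put $A_t=2^j$, $b_t=2^{t-t_j}$, and $\ell_t=A_tb_t$. Starting from $H_0=1$ and $\psi_0=0$, define

$$H_t=\mu_tH_{t-1}+b_t^2,\qquad\psi_t=\psi_{t-1}+\ell_t/H_t. \tag{18}$$

By induction $H_{t_j}\le H_{t_{j-1}}/3+4/3\le2$, so $H_t\le4$ for all $t$. In particular $\psi_t\to\infty$. Also $\ell_{t+1}\le2\ell_t$. Hence the interval of radius $\ell_t/24$ about $\psi_{t-1}$ covers at most a third of each adjacent gap between iterates.

Choose a smooth function $B\ge2$ as follows. It equals $|x|$ for $x\le-3$, and $B(-1)=2$. On $[-1,\infty)$ it is locally constant, except on the middle third of each gap $[\psi_{t_j-1},\psi_{t_j}]$, where it rises from $2^j$ to $2^{j+1}$. These middle thirds have length at least $2^j/12$. Using rescaled copies of one transition function therefore keeps $\nabla B$ and $B\nabla^2B$ bounded. Set

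$$\rho(x)=B(x)-\sum_{t\ge1}b_t(x-\psi_{t-1})\,\chi\big(24(x-\psi_{t-1})/\ell_t\big).$$

The terms of the sum have disjoint supports. On the support of term $t$ we have $B=A_t$. That term is at most $A_t/24$ in magnitude, and its first two derivatives are $O(1)$ and $O(1/A_t)$. Thus $\rho\ge B/2$, the function $\rho\nabla\rho$ is Lipschitz, and

$$\rho(\psi_{t-1})=A_t,\qquad\nabla\rho(\psi_{t-1})=-b_t .$$

Let $\zeta\ge0$ be smooth, bounded together with its first two derivatives, and zero exactly at the points $\psi_t$. Take all blocks equal to

$$g_i(x)=\big(\rho(x),\ \zeta(x)\cos x,\ \zeta(x)\sin x\big).$$

Then (3) holds, the level sets are bounded, and $\|\nabla g_i\|^2=(\nabla\rho)^2+(\nabla\zeta)^2+\zeta^2>0$ everywhere. At the iterates $\zeta=\nabla\zeta=0$, so (2) reduces to (18). Finally, $f(\psi_{t-1})=mA_t^2/2\to\infty$.

The next example shows that the exceptional set of density zero in Proposition 2(b) cannot be removed. Spiraling trajectories are a familiar source of counterexamples (see [AMA05]). Here the filter spends nearly all its time on one side of the spiral, and crosses the other side too quickly to respond to the gradient there.

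*Example 3 (a nonstationary limit point with $\lambda_k\equiv1$).* Write $x=(w,y)\in\Re\times\Re^2$, and let $Y(\theta)=(1+e^{-\theta})(\cos\theta,\sin\theta)$. For $0\le\theta<\bar\theta$,

$$\tfrac12\min\{\bar\theta-\theta,\,e^{-\theta}\}\le\|Y(\bar\theta)-Y(\theta)\|\le3(\bar\theta-\theta). \tag{19}$$

For the lower bound, compare angles if $\bar\theta-\theta\le\pi$, and radii otherwise.

*The trajectory.* Let $\epsilon=1/200$, $\theta_0=0$, $\theta_{t+1}=\theta_t+\delta_t$, and $y_t=Y(\theta_t)$. If $t$ is the first index with $\theta_t\ge2\pi j$ for some $j=0,1,\dots$, put

$$\delta_t=2^{-T_j}\epsilon e^{-\theta_t},\qquad T_j=\lceil e^{6\pi j}\rceil.$$

At all other indices put $\delta_t=\min\{2\delta_{t-1},\epsilon e^{-\theta_t}\}$.

After each reset, $\delta_t$ doubles until it reaches $\epsilon e^{-\theta_t}$, and it keeps that form for the rest of the turn. The doubling steps cover an angle of at most $2\epsilon$, and the first $T_j$ steps an angle of at most $\epsilon$. In particular $\theta_t\to\infty$.

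Call $t$ *active in turn $j$* if $2\pi j+1\le\theta_t<2\pi(j+1)$. For such indices $t\ge T_j$ and $\delta_t=\epsilon e^{-\theta_t}$, and there are $O(e^{2\pi j})$ of them.

We always have $\delta_t\le2\delta_{t-1}$, so (19) gives $\|y_s-y_t\|\ge\frac14\max\{\delta_s,\delta_t\}$ for $s\ne t$. The functions $\chi_t(y)=\chi(10(y-y_t)/\delta_t)$ therefore have disjoint supports. Moreover, the vectors $d_t=y_{t+1}-y_t$ satisfy

$$\sum\|d_t\|^2\le9\epsilon\sum e^{-\theta_t}\delta_t\le9\epsilon e^\epsilon\le1/16 .$$

Let $\beta:\Re^2\to[0,1]$ be smooth, equal to $1$ near $(-1,0)$, and compactly supported in the open left half-plane. It vanishes near $y_t$ unless $t$ is active. Define

$$h_0=1,\qquad h_{t+1}=h_t+1+\beta(y_t)^2,\qquad w_t=\sum_{s\ge t}\beta(y_s)/h_{s+1}.$$

Since $h_{s+1}>s$, turn $i$ contributes $O(e^{2\pi i}/T_i)=O(e^{-4\pi i})$ to this series. Hence $w_t\to0$, and $0\le w_t\le C\delta_t^2$ for active $t$.

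Next define

$$M_0=I,\qquad q_t=-\tau_tM_td_t,\qquad M_{t+1}=M_t+q_tq_t',$$

where $\tau_t\in[1,2]$ solves $\tau=1+\tau^2d_t'M_td_t$. If $M_0,\dots,M_t\preceq2I$, then $d_t'M_td_t\le1/8$, so such a root exists. Also $\|q_t\|\le4\|d_t\|$, and so $M_{t+1}\preceq(1+16\sum\|d_s\|^2)I\preceq2I$. The construction thus continues for all $t$, and the equation for $\tau_t$ gives $M_{t+1}d_t=-q_t$.

*The data.* Put

$$\xi(y)=\sum_{t\text{ active}}w_t\chi_t(y),\qquad\eta(y)=\sum_tq_t'(y-y_t)\chi_t(y).$$

In each series the terms have disjoint supports and uniformly bounded second derivatives, and they tend to zero in the $C^1$ norm. So $\xi$ and $\eta$ are bounded and have bounded Lipschitz gradients.

Let $r(x)$ be smooth, zero near the closure of $\{(w_t,y_t)\}$, and equal to $\|x\|$ outside a ball. Take all blocks equal to

$$g_i(w,y)=\big(1+\beta(y)\sin(w-\xi(y)),\ \ 1+\eta(y),\ \ \cos w,\ \ \sin w,\ \ r(w,y)\big).$$

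Then (3) holds and the level sets are bounded. At $(w_t,y_t)$,

$$\nabla f_i=(\beta(y_t),\,q_t),\qquad\nabla g_i\nabla g_i'=\operatorname{diag}\big(1+\beta(y_t)^2,\ q_tq_t'\big).$$

Therefore $\psi_t=(w_t,y_t)$ and $H_t=\operatorname{diag}(h_t,M_t)$ satisfy (2). The point $(0,-1,0)$ is a limit point of $\{x^k\}$, and by continuity $\partial f/\partial w=m$ there.

The last example uses a function that is nonconstant on an arc of its critical points, a phenomenon discovered by Whitney [Whi35]. Small changes in $H_t$ steer the filter along the arc.

*Example 4 (failure when* (C) *does not hold).* Let $m\ge2$ and $\sum\gamma_k^3=\infty$. We construct an unsuccessful bounded run for blocks that satisfy (3) and have rank $n$ everywhere.

With $a_t$ as in (9), $h_0=1$, and $w_0\in[1,2]$, define

$$h_t=\mu_th_{t-1}+1,\qquad w_t=w_{t-1}-(w_{t-1}-a_t)/h_t. \tag{20}$$

Then $s_k\le h_{km}\le ms_k$, and $N_t=h_tw_t$ obeys $N_t=\mu_tN_{t-1}+a_t$. Sums of consecutive $a_t$ have magnitude at most $m-1$, so summation by parts gives $|N_t|\le m+1$. Furthermore,

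$$N_{km}=\lambda_k^mN_{(k-1)m}+\sum_{j=1}^{m-1}(1-\lambda_k^j)\ge\lambda_k^mN_{(k-1)m}+\frac{1-\lambda_k^m}m .$$

Thus $N_{km}\ge1/m$, and $w_{km}\ge\gamma_k/m^2$.

Recursion (20) is the EKF for the linear blocks $w-a_i$, whose only stationary point is $0$. If $\gamma_k\not\to0$, this bounded run has a nonzero limit point and we are done.

Assume then that $\gamma_k\to0$. Since $h_t\ge s_k-m$ in cycle $k$, we have $h_t\to\infty$ and $w_t\to0$. Also $\sum h_t^{-3}=\infty$.

Each $w_t$ is an affine function of $w_0$, and the slopes are positive and strictly decreasing in $t$. Excluding countably many values of $w_0$, we may assume that the $w_t$ are distinct and nonzero. Then $w_{t-1}\neq a_t$ for all $t$, while $\liminf|w_{t-1}-a_t|\ge1$. Hence

$$|w_t-w_{t-1}|\ge c/h_t\qquad\forall\,t. \tag{21}$$

*The arc.* By Assouad's embedding theorem [Ass83], there is a map $\Gamma$ from $[0,1]$ into some $\Re^{n-1}$ with

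$$c|\sigma-\bar\sigma|^{1/2}\le\|\Gamma(\sigma)-\Gamma(\bar\sigma)\|\le C|\sigma-\bar\sigma|^{1/2}.$$

We use the following case of Whitney's extension theorem [Ste70, Chap. VI, Thm. 4]. A function on a compact set satisfying $|W(y)-W(\bar y)|\le C\|y-\bar y\|^2$ extends to a bounded function whose gradient is bounded, Lipschitz, and zero on that set. Apply this to $W(\Gamma(\sigma))=\sigma$, and let $F=\frac12(1+W)^2$.

*The trajectory.* Divide the positive integers into consecutive intervals $I_1,I_2,\dots$, each as short as possible subject to $\sum_{t\in I_j}1/h_t\ge1$. Each of these sums is at most $2$. Since $h_{t+1}\le h_t(1+1/h_t)$,

$$h_t\le e^4h_s\qquad\text{for }s\le t\text{ in }I_j\cup I_{j+1}. \tag{22}$$

Put $\eta_j=\sum_{t\in I_j}h_t^{-2}$. By (22), $1/h_s\le e^4\eta_{j+1}$ for $s\in I_j$. So $\sum_{s\in I_j}h_s^{-3}\le2e^8\eta_{j+1}^2$, and therefore $\sum\eta_j^2=\infty$.

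Choose positive $\epsilon_j\to0$ with $\sum\epsilon_j^2\eta_j^2=\infty$. By scaling, $\sup\epsilon_j$ can be made as small as we wish. Choose $\sigma_j\in[0,1]$, taking each of the values $0$ and $1$ infinitely often, with $|\sigma_{j+1}-\sigma_j|\le\epsilon_j^2\eta_j^2$.

During $I_j$, let $y_t$ travel along the segment from $\Gamma(\sigma_j)$ to $\Gamma(\sigma_{j+1})$, covering the fraction $h_t^{-2}/\eta_j$ of it at step $t$. For $t\in I_j$, using (22),

$$\|y_t-y_{t-1}\|\le C\epsilon_j/h_t^2,\qquad\|y_{t-1}-\Gamma(\sigma_j)\|\le C\epsilon_j/h_t. \tag{23}$$

Set $\psi_t=(w_t,y_t)$ and $d_t=\psi_t-\psi_{t-1}$.

*The data.* With $x=(w,y)$ and $b=1/(2+8m^2)$, let

$$g_i(x)=\Big(\sqrt{1+(w-a_i)^2},\ \ 1+W(y),\ \ \cos(\sqrt b\,x),\ \ \sin(\sqrt b\,x),\ \ \cos\Theta_i(x),\ \ \sin\Theta_i(x)\Big).$$

Here the sines and cosines act componentwise, and the $C^1$ maps $\Theta_i:\Re^n\to\Re^n$ are still to be chosen. For any choice, $f_i=\frac12(w-a_i)^2+F(y)+\text{const}$ satisfies (3), and

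$$\nabla g_i\nabla g_i'=\operatorname{diag}\Big(\frac{(w-a_i)^2}{1+(w-a_i)^2},\ \nabla W\nabla W'\Big)+bI+\nabla\Theta_i\nabla\Theta_i'\succeq bI. \tag{24}$$

By (20),

$$-\nabla f_{i(t)}(\psi_{t-1})-h_td_t=\big(0,\ -\nabla F(y_{t-1})-h_t(y_t-y_{t-1})\big).$$

By (21) and (23), this vector has norm at most $C\epsilon_j\|d_t\|$ for $t\in I_j$. It therefore equals $E_td_t$ for a symmetric matrix with $\|E_t\|\le C\epsilon_j$, namely a multiple of a reflection or of the identity.

Put $E_0=0$ and $H_t=h_tI+E_t$. Then $H_td_t=-\nabla f_{i(t)}(\psi_{t-1})$, which is the second equation of (2). By (24), the first equation holds provided $\nabla\Theta_{i(t)}(\psi_{t-1})=M_t^{1/2}$, where

$$M_t=\operatorname{diag}\Big(\frac1{1+(w_{t-1}-a_t)^2},\ I-\nabla W(y_{t-1})\nabla W(y_{t-1})'\Big)-bI+E_t-\mu_tE_{t-1}.$$

We have $|w_{t-1}-a_t|\le2m$, and $\|\nabla W(y_{t-1})\|\le C\epsilon_j$ for $t\in I_j$. So all $M_t$ are positive definite when $\sup\epsilon_j$ is small. Moreover, $M_t^{1/2}$ tends to a limit $D_i$ as $t\to\infty$ with $i(t)=i$.

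The $w_t$ are distinct, nonzero, and tend to zero. Hence the points $\psi_{t-1}$ are centers of disjoint balls with some radii $\rho_t\in(0,1]$. Define

$$\Theta_i(x)=D_ix+\sum_{t:\,i(t)=i}(M_t^{1/2}-D_i)(x-\psi_{t-1})\,\chi\big((x-\psi_{t-1})/\rho_t\big).$$

The terms have disjoint supports and tend to zero in the $C^1$ norm. Thus $\Theta_i$ is $C^1$, and it has the required gradients.

Consequently $\{\psi_t\}$ is a bounded run of the EKF. Along it $w_t\to0$ and the steps tend to zero, while $F(y_t)$ takes each of the values $1/2$ and $2$ infinitely often. So $\{f(x^k)\}$ does not converge.

*Proof of Proposition 1.* In (a) and (b), sufficiency follows from Proposition 2 and necessity from Example 2.

In (c), sufficiency is case (ii) of Proposition 3. Examples 1 and 4 show that (B) and (C), respectively, are necessary.

In (d), sufficiency is case (i) of Proposition 3, with $X$ the compact closure of $\{\psi_t\}$. Necessity follows from Example 4. □

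## 5. Conclusions

Under the Lipschitz condition (3), the classical EKF needs neither a stepsize nor a projection to keep its cost bounded and convergent. The matrix recursion makes the gains square summable, however degenerate the Jacobians are. This guarantee survives forgetting exactly when $\sum(1-\lambda_k)<\infty$. For bounded runs, stronger forgetting is admissible under a rank hypothesis, and conditions (B) and (C) describe precisely how much.

The counterexamples concern worst cases: their starting points, and in Examples 2–4 their data, are specially chosen. We have not determined whether failure can occur for a set of starting points of positive measure, or whether the behavior in Example 3 is possible for analytic data.
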